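\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\Ave}{Ave}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{A square-root matrix Bernstein inequality and sharp conditional bounds for circulant Johnson-Lindenstrauss embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Cheng's analysis of circulant Johnson-Lindenstrauss (JL) embeddings rests on the matrix Bernstein bound $(d+k)e^{-t^2/2}$ for the norm of a $k\times d$ partial circulant matrix generated by a randomly signed unit vector. We replace the factor $d+k$ by $3(1+2t)\sqrt k$, and we construct vectors showing that this is optimal up to a power of $t$ for large $k$ and $\sqrt{\log k}\le t\le k^{1/20}$. The upper bound is a case of a matrix Bernstein inequality for block circulant matrices over any finite abelian group, which we prove using Lieb's triple matrix inequality. We then determine the optimal concentration of a Gaussian circulant JL embedding on a single vector, conditionally on the column signs. For fixed distortion $\epsilon\le1/2$ and a fixed exceptional probability $\gamma\le 1/4$ for the signs, the upper tail has exponent $(1+o(1))\epsilon k/(2\log k)$, whereas the lower tail has exponent of order $k$.
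\end{abstract}

\section{Introduction}
By the Johnson-Lindenstrauss (JL) lemma \cite{JL}, a suitable random linear map from $\mathbb R^d$ to $\mathbb R^k$ with $k=O(\epsilon^{-2}\log n)$ is likely to preserve all squared distances among $n$ given points up to a factor $1\pm\epsilon$. Circulant JL embeddings, introduced by Hinrichs and Vyb\'{\i}ral \cite{HV}, are a version that can be applied by the fast Fourier transform. Apart from the normalization $k^{-1/2}$, they have the form
$$f(x)=M_{a,k}D_\varkappa x,\qquad M_{a,k}=(a_{j-i})_{0\le i<k,\ 0\le j<d},\qquad D_\varkappa=\mathrm{diag}(\varkappa_0,\dots,\varkappa_{d-1}).$$
Indices are taken modulo $d$, and $\varkappa$ always denotes a sequence of independent uniform signs. The generator $a$ is independent of $\varkappa$ and is standard Gaussian unless we say otherwise. One can separate the two sources of randomness by writing
\begin{equation}\label{Y}
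f(x)=Ya,\qquad Y=(\varkappa_{i+j}x_{i+j})_{0\le i<k,\ 0\le j<d}.
\end{equation}
Following Vyb\'{\i}ral \cite{Vyb}, one first bounds the spectral norm $\|Y\|$ and then studies the conditional probabilities
$$\pi_+=\PP_a\big(\|f(x)\|_2^2\ge(1+\epsilon)k\big),\qquad \pi_-=\PP_a\big(\|f(x)\|_2^2\le(1-\epsilon)k\big),$$
which are functions of $x$ and $\varkappa$. Zhang and Cheng used the matrix Bernstein inequality of Tropp \cite{Tro} for the first step. After a change of parameters, their result is the following.

\begin{theorem}[{\cite[Lemma 2 and Theorem 2]{ZC}}]\label{old}
Let $k\le d$, let $x\in\mathbb R^d$ be a unit vector, and let $0<\epsilon<1/2$ and $0<\gamma<1$. Then $\PP(\|Y\|\ge t)\le(d+k)e^{-t^2/2}$ for all $t\ge0$. With probability at least $1-\gamma$ over $\varkappa$,
$$\pi_\pm\le\exp\left(-\frac{k\epsilon^2}{16\log((d+k)/\gamma)}\right).$$
\end{theorem}

For $n$ points, the embedding dimension $O(\epsilon^{-2}\log^3n)$ of \cite{HV} was reduced to $O(\epsilon^{-2}\log^2n)$ in \cite{Vyb}. Restricted isometry estimates give $O(\epsilon^{-2}\log n\,(\log\log n)^2\log^2d)$ \cite{KW,KMR}. Freksen and Larsen \cite{FL} later showed that order $\epsilon^{-2}\log^2n$ is necessary for Bernoulli generators, small $\epsilon$ and sufficiently large $d$. Their lower bound concerns the joint probability over $a$ and $\varkappa$. It does not tell us how far either estimate of Theorem \ref{old} can be improved for typical signs.

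In the spectral estimate, Buchholz's noncommutative Khintchine inequality \cite{Bu2} gives $\EE\tr(YY^T)^n\le(2n-1)!!\,k$, which lowers the factor $d+k$ to $2k$. Even this bound is nontrivial only for $t>\sqrt{2\log k}$. For $k=d$ the problem goes back to the work of Salem and Zygmund \cite{SZ} on random polynomials. When all coefficients have the same variance, exact asymptotics are due to Hal\'asz \cite{Ha} for polynomials and to Onatski \cite{On} for partial circulant matrices. Meckes \cite{Me} studied circulant matrices over finite abelian groups and found that their limiting spectra depend on the elements of order two. An embedding, however, has to handle arbitrary $x$, and then a single Fourier coefficient of $D_\varkappa x$ can have a tail close to $e^{-t^2/2}$. Table \ref{tab} compares the bounds that hold for every $x$.

\begin{table}[ht]
\begin{center}\begin{tabular}{c|c}\hline
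source & bound for $\PP(\|Y\|\ge t)$\\\hline
\cite{Vyb} & $4d\,e^{-t^2/4}$\\\hline
\cite{Tro}, \cite{ZC} & $(d+k)\,e^{-t^2/2}$\\\hline
consequence of \cite{Bu2} & $2k\,e^{-t^2/2}$\\\hline
Corollary \ref{cyc} & $3(1+2t)\sqrt k\,e^{-t^2/2}$\\\hline
\end{tabular}\end{center}
\caption{Spectral estimates valid for all unit vectors}\label{tab}
\end{table}

\subsection{Main results}
We show that the circulant structure enters the dimension factor only through a square root, and that this remains true with arbitrary matrix coefficients. Throughout, $c$, $C$ and $k_0$ denote positive absolute constants, and logarithms are natural.

Let $G$ be an abelian group of order $d$, and put $\nu=\#\{g\in G:2g=0\}$. Let $P_g$ be the $d\times d$ matrix of translation by $g$, and let $S$ restrict a vector to a set $\Omega\subseteq G$ of size $k$. Given $g_1,\dots,g_m\in G$, not necessarily distinct, and $B_1,\dots,B_m\in\mathbb C^{p\times q}$, consider the partial block circulant matrix
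\begin{equation}\label{X}
X=\sum_{j=1}^m\varkappa_j\,(SP_{g_j})\otimes B_j,\qquad\text{where}\quad \Big\|\sum_jB_jB_j^*\Big\|\le1,\quad\Big\|\sum_jB_j^*B_j\Big\|\le1 .
\end{equation}
The inequality of \cite{Tro} gives $\PP(\|X\|\ge t)\le(kp+dq)e^{-t^2/2}$.

\begin{theorem}[Main result]\label{main}
For every matrix of the form (\ref{X}) and all $s,t\ge0$,
\begin{align}
\EE e^{s\|X\|}&\le(p+q)\sqrt{k\nu}\,(1+2s)\,e^{s^2/2},\label{mgf}\\
\PP(\|X\|\ge t)&\le(p+q)\sqrt{k\nu}\,(1+2t)\,e^{-t^2/2}.\label{tail}
\end{align}
\end{theorem}

After the column permutation $j\mapsto-j$, the matrix $Y$ has the form (\ref{X}) with $G=\mathbb Z_d$, $p=q=1$ and $\nu\le2$. This gives the following bound.

\begin{corollary}\label{cyc}
For all $k\le d$, all unit vectors $x\in\mathbb R^d$ and all $t\ge0$,
$$\PP(\|Y\|\ge t)\le3(1+2t)\sqrt k\,e^{-t^2/2}.$$
\end{corollary}

The next theorem provides matching examples.

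\begin{theorem}\label{low}
(a) If $k_0\le k\le d$, there is a unit vector $x\in\mathbb R^d$ for which $\|Y\|^2\ge\log k-4\log\log k$ with probability at least $3/4$.

(b) If $k_0\le k\le d$ and $2\le t\le k^{1/20}$, there is a unit vector $x\in\mathbb R^d$ with
$$\PP(\|Y\|\ge t)\ge t^{-C}\min\big\{1,\sqrt k\,e^{-t^2/2}\big\}.$$

(c) Let $G$ be any finite abelian group, $\Omega=G$ and $p=q\ge1$. The supremum over all matrices (\ref{X}) satisfies
$$\Big|\sup\EE\|X\|-\sqrt{\log(p^2d\,\nu)}\Big|\le C.$$
For $p=1$ this remains true if the $g_j$ are required to be distinct.
\end{theorem}

\begin{remark}
None of the powers of $k$, $\nu$ and $p+q$ in (\ref{tail}) can therefore be lowered. For scalar coefficients, the largest expected norm is, up to an additive constant, $\sqrt{\log d}$ on cyclic groups, $\sqrt{(3/2)\log d}$ on $\mathbb Z_4^h$, and $\sqrt{2\log d}$ on $\mathbb Z_2^h$. The argument of \cite{ZC} applies equally to all three, so an improvement of its leading constant has to use the arithmetic of the group. We do not determine the optimal power of $t$.
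\end{remark}

We now turn to the second estimate of Theorem \ref{old}. Let $r_\pm=r_\pm(k,d,\epsilon,\gamma)$ be the supremum of all $r$ such that $\PP_\varkappa(\pi_\pm\le e^{-r})\ge1-\gamma$ for every unit vector $x\in\mathbb R^d$. These are the best exponents that a statement of that form can have.

\begin{theorem}\label{jl}
Let $2\le k\le d$, $0<\epsilon\le1/2$, $0<\gamma\le1/4$, and $u=\log(1/\gamma)$. Then
\begin{equation}\label{orders}
\frac{c\,k\epsilon^2}{u+\epsilon\log k}\le r_+\le C\Big(1+\frac{k\epsilon^2}{u+\epsilon\log k}\Big),\qquad
\frac{c\,k\epsilon^2}{u}\le r_-\le C\Big(1+\frac{k\epsilon^2}{u}\Big).
\end{equation}
If $k\to\infty$ and $u=o(\epsilon\log k)$, then, uniformly in $d\ge k$,
\begin{equation}\label{exact}
r_+=(1+o(1))\,\frac{\epsilon k}{2\log k}.
\end{equation}
\end{theorem}

\begin{remark}
Thus the logarithm of the dimension in Theorem \ref{old} disappears from the lower tail and survives in the upper tail as $\epsilon\log k$. The constant in (\ref{exact}) needs the square root in Corollary \ref{cyc}; a factor of order $k$ yields only half of it. Theorem \ref{jl} concerns one vector, and the exceptional set of signs depends on that vector. A union bound over $n$ points requires $\gamma$ of order $n^{-2}$, and we claim no new embedding dimension for $n$ points.
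\end{remark}

\subsection{Extension}
A random variable $\xi$ is subgaussian with constant $\eta$ if $\EE e^{s\xi}\le e^{\eta s^2}$ for all real $s$. In the subgaussian bound stated in \cite[Theorem 3]{ZC}, the logarithm is squared and $\eta$ is confined to a short interval. For generators of variance one, neither feature is needed.

\begin{corollary}\label{sub}
Let $k,d,\epsilon,\gamma,u$ be as in Theorem \ref{jl}. Let the entries of $a$ be independent, centered, of variance one, and subgaussian with constant $\eta$. For every unit vector $x$, with probability at least $1-\gamma$ over $\varkappa$,
$$\pi_+\le2\exp\Big(-\frac{c(\eta)k\epsilon^2}{u+\epsilon\log k}\Big),\qquad\pi_-\le2\exp\Big(-\frac{c(\eta)k\epsilon^2}{u}\Big),$$
where $c(\eta)>0$ depends only on $\eta$.
\end{corollary}

\section{Proof of Theorem \ref{main}}
The proof has three steps. The first bounds $e^{s\|X\|}$ by $\sqrt k$ times an $L^2$ norm over the frequencies. The second estimates the moments of a series in which the signs are replaced by $2\times2$ matrices. The third bounds the $L^2$ norm by these moments. Its idea is to replace one frequency $\theta$ by the pair $\theta\alpha$, $\theta\bar\alpha$, which is independent up to a factor $\nu$ when $\alpha$ is a random character. This requires a version of the signs that is invariant under rotation by $\alpha$, and the $2\times2$ matrices provide one.

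We write $\Ave$ for the uniform average over the characters $\theta:G\to\{z\in\mathbb C:|z|=1\}$, and we fix $s\ge0$.

\textbf{Step 1: Reduction to an $L^2$ norm.}
Define
$$F(\theta)=\sum_j\varkappa_j\theta(g_j)B_j,\qquad H(\varkappa,\theta)=s\begin{pmatrix}0&F(\theta)\\F(\theta)^*&0\end{pmatrix},\qquad Z(\varkappa)=\Ave_\theta\big(\tr e^{H(\varkappa,\theta)}\big)^2 .$$
Choose a unit vector $v$ with $\|X^*v\|_2=\|X\|$, and regard it as a function $G\to\mathbb C^p$ supported on $\Omega$. Its Fourier transform $\hat v(\theta)=\sum_gv(g)\theta(g)$ satisfies $\Ave\|\hat v\|_2^2=1$ and $\|\hat v(\theta)\|_2^2\le k$. The Fourier transform of $X^*v$ is $F(\theta)^*\hat v(\theta)$, so
$$\|X\|^2\le\Ave_\theta\|\hat v(\theta)\|_2^2\,\|F(\theta)\|^2 .$$
The function $y\mapsto\cosh^2(s\sqrt y)$ has nonnegative Taylor coefficients, so it is nondecreasing and convex on $[0,\infty)$. Jensen's inequality gives $\cosh^2(s\|X\|)\le k\Ave\cosh^2(s\|F(\theta)\|)$. Since $\tr e^H\ge2\cosh(s\|F\|)$, we obtain
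\begin{equation}\label{step1}
e^{s\|X\|}\le2\cosh(s\|X\|)\le\sqrt{kZ(\varkappa)} .
\end{equation}

\textbf{Step 2: Moment estimate.}
Put
$$z=\begin{pmatrix}0&2\\0&0\end{pmatrix},\qquad\xi=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\zeta=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
Let $z_j,\xi_j,\zeta_j$ be these matrices acting on the $j$th factor of $\mathcal Q=(\mathbb C^2)^{\otimes m}$, and let $\tau=2^{-m}\tr$ be the normalized trace on $\mathcal Q$. The next lemma is proved by the pairing method of Haagerup and Thorbj{\o}rnsen \cite{HT} and Buchholz \cite{Bu1,Bu2}.

\begin{lemma}\label{spin}
Let $C_1,\dots,C_m\in\mathbb C^{p\times q}$ satisfy $\|\sum C_jC_j^*\|\le1$ and $\|\sum C_j^*C_j\|\le1$. Let $T$ be either $\sum z_j\otimes C_j$ or $\sum z_j^*\otimes C_j$. Then for every integer $n\ge1$,
$$2^{-m}\tr(TT^*)^n\le\min\{p,q\}\,2^nn!\,.$$
\end{lemma}

\begin{proof}
Conjugation by $\xi_1\cdots\xi_m$ exchanges $z_j$ and $z_j^*$, and $\tr(TT^*)^n=\tr(T^*T)^n$. It is therefore enough to prove the bound $p\,2^nn!$ for $T=\sum z_j\otimes C_j$.

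Introduce the Jordan--Wigner matrices $c_j=\zeta_1\cdots\zeta_{j-1}z_j$ and $u_j=\zeta_1\cdots\zeta_{j-1}\xi_j$. The $u_j$ are anticommuting Hermitian unitaries, and
$$c_ic_j+c_jc_i=0,\qquad c_ic_j^*+c_j^*c_i=4\delta_{ij}I .$$
For all indices $j_1,\dots,j_{2n}$ we have
\begin{equation}\label{words}
\tau(z_{j_1}z_{j_2}^*\cdots z_{j_{2n}}^*)=\tau(c_{j_1}c_{j_2}^*\cdots c_{j_{2n}}^*)\;\tau(u_{j_1}u_{j_2}\cdots u_{j_{2n}}).
\end{equation}
To see this, sort each word by index, keeping the order of letters with equal indices. The two words on the right acquire the same sign, and the word on the left is unchanged. If every index occurs an even number of times, the sorted $c$-word equals the $z$-word and the sorted $u$-word is $I$. Otherwise each word has a tensor factor with zero diagonal, and both sides vanish.

Next let $b_1,\dots,b_{2n}$ be any of the matrices $c_j,c_j^*$. Move $b_1$ to the end of the product and use the cyclicity of the trace. This gives
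$$\tau(b_1\cdots b_{2n})=\sum_{l=2}^{2n}(-1)^l\,\tau(b_1b_l)\,\tau(b_2\cdots b_{l-1}b_{l+1}\cdots b_{2n}).$$
Here $\tau(c_ic_j^*)=2\delta_{ij}$ and $\tau(c_ic_j)=\tau(c_i^*c_j^*)=0$. On iterating, only the $n!$ pairings $\mathcal P$ that match odd positions with even positions contribute, each with a sign that depends only on $\mathcal P$. With $D_j=u_j\otimes C_j$, it follows from (\ref{words}) that
$$2^{-m}\tr(TT^*)^n=2^n\sum_{\mathcal P}\pm\,2^{-m}\tr D_{\mathcal P},\qquad D_{\mathcal P}=\sum D_{j_1}D_{j_2}^*\cdots D_{j_{2n-1}}D_{j_{2n}}^*,$$
where the last sum is over the index sequences that are constant on each pair of $\mathcal P$.

The matrix $D_{\mathcal P}$ has size $2^mp$, so it remains to show $\|D_{\mathcal P}\|\le1$. Give each pair its own auxiliary tensor factor $\mathbb C^{m+1}$, with matrix units $E_{ij}$, $0\le i,j\le m$. Write $D_j^\#$ for $D_j$ at odd positions and for $D_j^*$ at even positions. To the left member of a pair assign $\sum_jD_j^\#\otimes E_{0j}$, and to the right member assign $\sum_jD_j^\#\otimes E_{j0}$, with the matrix units acting on the factor of that pair. The squared norm of each of these $2n$ matrices is $\|\sum C_jC_j^*\|$ or $\|\sum C_j^*C_j\|$, hence at most one. Their product, in the order of the positions, is $D_{\mathcal P}\otimes E_{00}^{\otimes n}$. This proves the lemma.
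\end{proof}

Let $A_j=s\left(\begin{smallmatrix}0&B_j\\0&0\end{smallmatrix}\right)$. For a character $\beta$, define Hermitian matrices on $\mathcal Q\otimes\mathbb C^{p+q}$ by
\begin{align*}
U(\beta)&=\sum_j\big(\beta(g_j)\,z_j\otimes A_j+\overline{\beta(g_j)}\,z_j^*\otimes A_j^*\big),\\
V(\beta)&=\sum_j\big(\beta(g_j)\,z_j^*\otimes A_j+\overline{\beta(g_j)}\,z_j\otimes A_j^*\big).
\end{align*}
Each has the form $s\left(\begin{smallmatrix}0&T\\T^*&0\end{smallmatrix}\right)$ with $T$ as in Lemma \ref{spin}. Expanding the exponential yields
\begin{equation}\label{phi}
\tr e^{U(\beta)},\ \tr e^{V(\beta)}\le2^m(p+q)\varphi(s),\qquad\varphi(s)=\sum_{n\ge0}\frac{2^nn!}{(2n)!}s^{2n}.
\end{equation}
The series $\psi(s)=\sum_{n\ge0}s^{2n+1}/(2n+1)!!$ satisfies $\psi'=\varphi=1+s\psi$ and $\psi(0)=0$. Hence
\begin{equation}\label{phi2}
\varphi(s)=1+se^{s^2/2}\int_0^se^{-y^2/2}\,dy\le(1+2s)e^{s^2/2}.
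\end{equation}

\textbf{Step 3: Splitting the frequency.}
We use the following theorem of Lieb \cite{Lieb}; see also \cite[(40)]{SBT}.

\begin{lemma}[Triple matrix inequality]\label{lieb}
For Hermitian $U,V$ and positive definite $R$ of the same size,
$$\tr e^{U+V-\log R}\le\int_0^\infty\tr\big[e^U(R+yI)^{-1}e^V(R+yI)^{-1}\big]\,dy .$$
\end{lemma}

We combine it with partial traces, as in the standard derivation of the strong subadditivity theorem of Lieb and Ruskai \cite{LR}. Let $\tr_2$ be the partial trace over $\mathbb C^{p+q}$, and define positive definite matrices on $\mathcal Q$ by
$$R=\Ave_\beta\tr_2e^{U(\beta)},\qquad R'=\Ave_\beta\tr_2e^{V(\beta)} .$$
On $\mathcal Q\otimes\mathbb C^{p+q}\otimes\mathbb C^{p+q}$ set
$$K(\beta,\beta')=U_{12}(\beta)+V_{13}(\beta')-(\log R)\otimes I\otimes I,$$
where the subscripts indicate the factors on which a matrix acts. The second factor is used only by $U$, and the third only by $V$. Thus Lemma \ref{lieb} gives
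$$\tr e^{K(\beta,\beta')}\le\int_0^\infty\tr\big[(\tr_2e^{U(\beta)})(R+yI)^{-1}(\tr_2e^{V(\beta')})(R+yI)^{-1}\big]\,dy .$$
Since $\int_0^\infty R(R+yI)^{-2}dy=I$, the average of the right side over independent $\beta,\beta'$ is $\tr R'$. The homomorphism $(\theta,\alpha)\mapsto(\theta\alpha,\theta\bar\alpha)$ has kernel $\{(\alpha,\alpha):\alpha^2=1\}$. This kernel has $\nu$ elements, because $G$ is isomorphic to its character group. Therefore
\begin{equation}\label{up}
\Ave_{\theta,\alpha}\tr e^{K(\theta\alpha,\theta\bar\alpha)}\le\nu\tr R' .
\end{equation}

We now bound the left side from below. For fixed $\alpha$, the vectors
$$e_{\alpha,\varkappa}=\bigotimes_{j=1}^m\frac1{\sqrt2}\begin{pmatrix}1\\ \varkappa_j\overline{\alpha(g_j)}\end{pmatrix},\qquad\varkappa\in\{-1,1\}^m,$$
form an orthonormal basis of $\mathcal Q$, and $e_{\alpha,\varkappa}^*z_je_{\alpha,\varkappa}=\varkappa_j\overline{\alpha(g_j)}$. Consequently the compressions of $U(\theta\alpha)$ and of $V(\theta\bar\alpha)$ to $e_{\alpha,\varkappa}\otimes\mathbb C^{p+q}$ are both equal to $H(\varkappa,\theta)$.

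For a Hermitian matrix $L$ and a unit vector $w$, Jensen's inequality gives $w^*e^Lw\ge e^{w^*Lw}$. We apply this twice. First, the numbers $\rho(\alpha,\varkappa)=\exp(e_{\alpha,\varkappa}^*(\log R)e_{\alpha,\varkappa})$ satisfy $\sum_\varkappa\rho(\alpha,\varkappa)\le\tr R$. Second, compute the trace of $e^K$ in the basis $e_{\alpha,\varkappa}\otimes w\otimes w'$, where $w$ and $w'$ run through an orthonormal eigenbasis of $H(\varkappa,\theta)$. This shows that
$$\tr e^{K(\theta\alpha,\theta\bar\alpha)}\ge\sum_\varkappa\frac{(\tr e^{H(\varkappa,\theta)})^2}{\rho(\alpha,\varkappa)} .$$
The denominators do not depend on $\theta$. Averaging over $\theta$ and using the Cauchy--Schwarz inequality, we get for every $\alpha$
$$\Ave_\theta\tr e^{K(\theta\alpha,\theta\bar\alpha)}\ge\sum_\varkappa\frac{Z(\varkappa)}{\rho(\alpha,\varkappa)}\ge\frac{\big(2^m\,\EE\sqrt Z\big)^2}{\tr R}.$$
Together with (\ref{up}) and (\ref{phi}), this gives
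$$\EE\sqrt Z\le2^{-m}\sqrt{\nu\,\tr R\,\tr R'}\le\sqrt\nu\,(p+q)\varphi(s).$$
Now (\ref{step1}) and (\ref{phi2}) prove (\ref{mgf}), and Markov's inequality with $s=t$ proves (\ref{tail}). \qed

\section{Proof of Theorem \ref{low}}
The examples divide the mass of $x$ between a part whose Fourier coefficients are essentially real and a part whose Fourier coefficients are complex. The two parts can be made large at the same frequency.

We use Talagrand's inequality \cite{Tal}: if $\Phi$ is convex and $L$-Lipschitz for the Euclidean norm, then
\begin{equation}\label{tal}
\PP\big(|\Phi(\varkappa)-\mathrm{Med}\,\Phi(\varkappa)|\ge y\big)\le4e^{-y^2/(16L^2)} .
\end{equation}
We also need a routine lower bound for a maximum. We prove it by Lindeberg's method with a smoothed maximum, as in \cite{Ch}.

\begin{lemma}\label{max}
Let $b\in\{1,2\}$, and let $v_1,\dots,v_M\in\mathbb R^N$ be orthogonal with $\|v_l\|_2^2\ge b/2$ and $\|v_l\|_\infty\le N^{-1/2}$. Put $W=\max_l\langle v_l,\varkappa\rangle$. If $M$ exceeds an absolute constant, then
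$$\PP\Big(W\ge\sqrt{b(\log M-2\log\log M)}\Big)\ge3/4 .$$
For every $M\ge1$ we have $\EE W\ge\sqrt{b\log M}-C$.
\end{lemma}

\begin{proof}
Let $\ell=\log M$ be large and put $w=\sqrt{b(\ell-\log\ell)}$. For a standard Gaussian vector $g$, the variables $\langle v_l,g\rangle$ are independent, and each exceeds $w$ with probability at least $c\sqrt\ell/M$. Their maximum therefore exceeds $w$ with probability at least $1-e^{-c\sqrt\ell}$.

The function $\Phi(y)=\ell^{-2}\log\sum_l\exp(\ell^2\langle v_l,y\rangle)$ exceeds $\max_l\langle v_l,y\rangle$ by an amount in $[0,1/\ell]$. Its derivatives satisfy $|\partial_j^i\Phi|\le C\ell^{2(i-1)}N^{-i/2}$ for $i=1,2,3$. Fix a smooth $h:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-1]$ and equals one on $[0,\infty)$, and set $\Psi=h(\ell(\Phi-w))$. Then $|\partial_j^3\Psi|\le C\ell^5N^{-3/2}$. Replace the coordinates of $g$ by signs one at a time. The first two moments agree, so Taylor's formula and $N\ge M$ give
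$$|\EE\Psi(g)-\EE\Psi(\varkappa)|\le C\ell^5M^{-1/2}.$$
Hence $W\ge w-2/\ell$ with probability tending to one as $M\to\infty$, which implies the first claim. For large $M$ the second claim follows from (\ref{tal}), since $W$ is convex and $1$-Lipschitz. For bounded $M$ it follows from $\EE W\ge0$.
\end{proof}

\textbf{Part A: Proof of (a) and (b).}
Suppose that $x$ is supported on $\{0,\dots,L-1\}$ with $L\le k$, and let $\omega\in\mathbb R$. For $0\le h\le k-L$, column $-h$ of $Y$ contains the whole sequence $(\varkappa_jx_j)_{j<L}$, starting in row $h$. Applying $Y^T$ to the unit vector $(k^{-1/2}e^{\mathrm ij\omega})_{j<k}$ therefore gives
\begin{equation}\label{window}
\|Y\|^2\ge\Big(1-\frac Lk\Big)\Big|\sum_{j<L}\varkappa_jx_je^{\mathrm ij\omega}\Big|^2 .
\end{equation}
Put $\omega_l=2\pi l/N$. As $j$ runs over any $N$ consecutive integers, the vectors $(N^{-1/2}\cos j\omega_l)_j$ with $1\le l<N/2$ satisfy the hypotheses of Lemma \ref{max} with $b=1$.

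For (a), take $N=\lfloor k/\log k\rfloor$, $M=\lfloor N/3\rfloor$, and $x_j=N^{-1/2}$ for $0\le j<N$. With probability at least $3/4$,
$$\|Y\|^2\ge\Big(1-\frac1{\log k}\Big)(\log M-2\log\log M)\ge\log k-4\log\log k .$$

This also proves (b) when $t^2\le\frac12\log k$. So assume $t^2>\frac12\log k$; in particular, $t$ is large. Set
$$m=\lceil t^4\rceil,\qquad N=\lfloor k/t^2\rfloor,\qquad M=\lfloor k/t^8\rfloor .$$
Since $t\le k^{1/20}$, we have $m\le N$ and $\sqrt k\le M<N/2$. Define $w,v,\varrho\ge0$ by
$$w^2=\log M-2\log\log M,\qquad v^2=\max\{0,(t+4/t)^2-w^2\},\qquad\varrho^2=v^2+w^2 .$$
Then $w^2\ge\log k-C\log t$, $v\le2t$ and $\varrho\ge t+4/t$. Take the unit vector
$$x_j=\frac{v}{\varrho\sqrt m}\quad(0\le j<m),\qquad x_j=\frac{w}{\varrho\sqrt N}\quad(m\le j<m+N),\qquad x_j=0\quad\text{otherwise}.$$
Consider the two independent events
$$\frac1{\sqrt m}\sum_{j<m}\varkappa_j\ge v,\qquad\qquad\max_{1\le l\le M}\frac1{\sqrt N}\sum_{j=m}^{m+N-1}\varkappa_j\cos j\omega_l\ge w .$$
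For $l\le M$ we have $\omega_l\le4\pi t^{-6}$, and so
$$m^{-1/2}\sum_{j<m}|1-\cos j\omega_l|\le m^{5/2}\omega_l^2\le Ct^{-2}\le1/t.$$
If both events occur, then $\sum_j\varkappa_jx_j\cos j\omega_l\ge\varrho-1/t\ge t+3/t$ for some $l$. By (\ref{window}), this implies $\|Y\|^2\ge(1-2/t^2)(t^2+6)\ge t^2$.

The second event has probability at least $3/4$. For the first, let $h$ be the least integer that is at least $v\sqrt m$ and has the parity of $m$. Then $h\le v\sqrt m+2\le m/2$, and Stirling's formula gives
$$\PP\Big(\sum_{j<m}\varkappa_j=h\Big)\ge\frac c{\sqrt m}\exp\Big(-\frac{h^2}{2m}-\frac{h^4}{m^3}\Big)\ge c\,t^{-2}e^{-v^2/2}.$$
Finally, $e^{-v^2/2}\ge t^{-C}\min\{1,\sqrt k\,e^{-t^2/2}\}$ by the lower bound on $w^2$. This proves (b).

\textbf{Part B: Proof of (c).}
Let $\varrho=\sqrt{\log(p^2d\nu)}$. Jensen's inequality and (\ref{mgf}) with $s=\varrho+1$ give
$$\EE\|X\|\le\frac{\varrho^2}{2s}+\frac s2+\frac{\log(2+4s)}s\le\varrho+3 .$$

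For the lower bound, first let $p=1$. We may assume $d\ge2$. Put $G_2=\{g:2g=0\}$, $v=\sqrt{2\log\nu}$ and $w=\sqrt{\log(d/\nu)}$, so that $v^2+w^2=\varrho^2$. Take one term for each $g\in G$, with coefficient
$$x_g=\frac v{\varrho\sqrt\nu}\quad(g\in G_2),\qquad x_g=\frac w{\varrho\sqrt d}\quad(g\notin G_2).$$
Then $\sum x_g^2\le1$ and $\|X\|=\max_\theta|\sum_g\varkappa_gx_g\theta(g)|$.

The $\nu$ characters of $G_2$ are real. Let $\chi$ be one that maximizes $\nu^{-1/2}\sum_{g\in G_2}\varkappa_g\chi(g)$. By Lemma \ref{max} with $b=2$, this maximum has expectation at least $v-C$.

Now condition on the signs in $G_2$. The character $\chi$ has $d/\nu$ extensions $\theta$ to $G$. Keep the real ones and one from each conjugate pair. This leaves at least $d/(2\nu)$ orthogonal vectors $d^{-1/2}\mathrm{Re}\,\theta$, each of squared norm at least $1/2$. Apply Lemma \ref{max} to them with $b=1$, using fresh signs on $G_2$. Since the vectors agree on $G_2$, the fresh signs add the same centered variable to every inner product, and they do not change the expected maximum. Hence
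$$\EE\max_{\theta|_{G_2}=\chi}\frac1{\sqrt d}\sum_{g\notin G_2}\varkappa_g\,\mathrm{Re}\,\theta(g)\ge w-C .$$
Adding the two contributions, we obtain $\EE\|X\|\ge\frac v\varrho(v-C)+\frac w\varrho(w-C)\ge\varrho-2C$.

For general $p$, choose $h$ with $2^h\le p<2^{h+1}$ and apply this example to $G\times\mathbb Z_2^h$. Since $P_{(g,g')}=P_g\otimes P_{g'}$, the resulting matrix has the form (\ref{X}) over $G$, with blocks $x_{(g,g')}P_{g'}$ padded by zeros to size $p$. Its expected norm is at least $\sqrt{\log(4^hd\nu)}-C$. As $4^h\ge p^2/4$, this proves (c). \qed

\section{Proof of Theorem \ref{jl}}
Let $\mu_1\ge\dots\ge\mu_k$ be the eigenvalues of $YY^T$. They sum to $k$. As in \cite{Vyb,ZC}, the conditional law of $\|f(x)\|_2^2-k$ given $\varkappa$ is that of
$$Q=\sum_j\mu_j(b_j^2-1),$$
where the $b_j$ are independent standard Gaussian variables. Those papers bound $\|\mu\|_2^2$ by $k\|\mu\|_\infty$. We estimate the two norms separately, splitting $x$ into large and small coordinates as in \cite{KW}.

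\begin{lemma}\label{norms}
Let $\Lambda=\log k+2u$. For every unit vector $x$, with probability at least $1-\gamma$,
$$\|\mu\|_\infty\le\Lambda+C_1\log\Lambda\qquad\text{and}\qquad\|\mu\|_2^2\le C_1uk,$$
where $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}
Since $\Lambda>3$, Corollary \ref{cyc} shows that the first bound fails with probability at most $\gamma/2$ when $C_1$ is large.

For $y\in\mathbb R^d$, let $\hat y(\theta)=\sum_jy_j\theta(j)$, with norms taken for the uniform probability on the characters of $\mathbb Z_d$. Then $\|\hat y\|_4^4\le\|y\|_1^2\|y\|_2^2$. For $y=D_\varkappa x$, each row of $YY^T$ consists of autocorrelations of $y$ at distinct shifts. Parseval's identity gives
$$\|\mu\|_2^2=\|YY^T\|_F^2\le k\sum_{h\in\mathbb Z_d}\Big(\sum_jy_jy_{j+h}\Big)^2=k\|\hat y\|_4^4 .$$
Write $x=x'+x''$, where $x'$ consists of the coordinates with $|x_j|>u^{-1/2}$. There are at most $u$ of these, so $\|\widehat{D_\varkappa x'}\|_4\le u^{1/4}$. The seminorm $\Phi(w)=\|\widehat{D_wx''}\|_4$ satisfies $\Phi(w)^4\le\|w\|_2^4/u$, so it is $u^{-1/4}$-Lipschitz. Also $\EE\Phi(\varkappa)^4\le3$, so its median is at most $2$. By (\ref{tal}), $\Phi(\varkappa)\le Cu^{1/4}$ except with probability $\gamma/2$. The triangle inequality finishes the proof.
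\end{proof}

\textbf{Part A: Lower bounds for $r_\pm$.}
The inequalities of Laurent and Massart \cite[Lemma 1]{LM} state that, for $r>0$,
$$\PP\big(Q\ge2\|\mu\|_2\sqrt r+2\|\mu\|_\infty r\big)\le e^{-r},\qquad\PP\big(Q\le-2\|\mu\|_2\sqrt r\big)\le e^{-r}.$$
With Lemma \ref{norms}, the second gives $r_-\ge k\epsilon^2/(4C_1u)$. The first gives $r_+\ge r$ whenever
\begin{equation}\label{adm}
2\sqrt{C_1ukr}+2(\Lambda+C_1\log\Lambda)r\le\epsilon k .
\end{equation}
This condition holds for $r=ck\epsilon^2/(u+\epsilon\log k)$, which proves the lower bounds in (\ref{orders}).

Suppose now that $u=o(\epsilon\log k)$. Fix $0<\delta<1$ and take $r=(1-\delta)\epsilon k/(2\log k)$. The first term in (\ref{adm}) is $o(\epsilon k)$ and the second is $(1-\delta+o(1))\epsilon k$. Thus (\ref{adm}) holds for large $k$, and the lower bound in (\ref{exact}) follows.

\textbf{Part B: Upper bounds for $r_\pm$.}
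To prove $r_\pm\le r$, it suffices to find one $x$ for which $\pi_\pm\ge e^{-r}$ with probability greater than $\gamma$.

Every linear combination $Q'$ of the variables $b_j^2-1$ satisfies $\EE Q'^4\le15(\EE Q'^2)^2$. H\"older's inequality then gives $(\EE|Q'|)^2\ge\EE Q'^2/15$. The positive and negative parts of $Q'$ both have mean $\EE|Q'|/2$, so the Cauchy--Schwarz inequality yields
\begin{equation}\label{sixty}
\PP(Q'\ge0)\ge1/60,\qquad\PP(Q'\le0)\ge1/60 .
\end{equation}

Our first example is a short flat vector, of the kind used by Freksen and Larsen \cite{FL}. Let $m=\min\{k,\lceil u\rceil\}$ and $x_j=m^{-1/2}$ for $0\le j<m$. The signs on the support agree with probability $2^{1-m}>\gamma$. On this event, any two rows of $Y$ whose indices differ by at most $m/8$ have inner product at least $7/8$. The rows whose index is a multiple of $\lceil m/8\rceil$ number $\ell\le8k/m+1$, and the projection of every row onto their span has squared norm at least $3/4$. By Ky Fan's maximum principle,
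$$T:=\mu_1+\dots+\mu_\ell\ge3k/4 .$$
Put $\delta=\epsilon k/T$, so that $\delta\le4\epsilon/3\le2/3$. Change the variances of $b_1,\dots,b_\ell$ to $1\pm\delta$. Under the new law $Q$ has mean $\pm\epsilon k$, so by (\ref{sixty}) the event $\pm Q\ge\epsilon k$ has probability at least $1/60$. The density of the new law with respect to the old one has second moment $(1-\delta^2)^{-\ell/2}\le e^{\ell\delta^2}$. By the Cauchy--Schwarz inequality, $\pi_\pm\ge60^{-2}e^{-\ell\delta^2}$. Therefore
\begin{equation}\label{short}
r_\pm\le C(1+k\epsilon^2/u).
\end{equation}
This proves the upper bound for $r_-$, and also the one for $r_+$ when $k$ is bounded.

For large $k$, take the vector of Theorem \ref{low}(a), and put $L=\log k-4\log\log k$. With probability at least $3/4>\gamma$ we have $\mu_1\ge L$. On this event, (\ref{sixty}) applied to $\sum_{j\ge2}\mu_j(b_j^2-1)$ gives $\pi_+\ge\PP(b_1^2\ge1+\epsilon k/L)/60$. Since $\PP(b_1^2\ge y)\ge cy^{-1/2}e^{-y/2}$ for $y\ge1$, we obtain
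\begin{equation}\label{long}
r_+\le\frac{\epsilon k}{2L}+\frac12\log\Big(1+\frac{\epsilon k}L\Big)+C .
\end{equation}
The smaller of (\ref{short}) and (\ref{long}) gives the remaining bound in (\ref{orders}). If $u=o(\epsilon\log k)$, then $\epsilon k/L\to\infty$, and (\ref{long}) gives the upper bound in (\ref{exact}). \qed

\begin{proof}[Proof of Corollary \ref{sub}]
The Hanson--Wright inequality \cite{RV} states that, for every symmetric matrix $A$ and every $y>0$,
$$\PP\big(|a^TAa-\tr A|\ge y\big)\le2\exp\Big(-c(\eta)\min\Big\{\frac{y^2}{\|A\|_F^2},\frac y{\|A\|}\Big\}\Big).$$
We work on the event of Lemma \ref{norms}. Taking $A=Y^TY$ and $y=\epsilon k$ gives the bound for $\pi_+$.

For $\pi_-$, obtain $A$ from $Y^TY$ by replacing every eigenvalue above $2C_1u/\epsilon$ with zero. The removed eigenvalues sum to at most $\epsilon\|\mu\|_2^2/(2C_1u)\le\epsilon k/2$. Since $a^TAa\le\|Ya\|_2^2$, we have $\pi_-\le\PP(a^TAa-\tr A\le-\epsilon k/2)$. The bound now follows from $\|A\|_F^2\le C_1uk$ and $\|A\|\le2C_1u/\epsilon$.
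\end{proof}

\end{document}
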